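# Inverse-Slack Policies for Average-Cost Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper strengthens the performance bound of de Farias and Van Roy for average-cost approximate linear programming [4]. Their bound controls the loss of a greedy policy by the $L_1$ error of the approximate differential cost function $h$, weighted by the policy's own stationary distribution. It requires $h$ to lie below the true function $h^*$, which their two-phase algorithm does not guarantee. We show that this condition cannot be dropped for the greedy policy, and we propose a randomized policy for which it can. In every finite irreducible problem, for every $h$ and every lower bound $\lambda$ on the optimal average cost $\lambda^*$, the new policy $u$ satisfies

$$\lambda_u-\lambda^*\le (d-1)(\lambda^*-\lambda)+d\,\|h^*-h\|_{1,\pi_u}.$$

Here $d$ bounds the number of actions, or just the number of linearly independent next-state distributions, at each state. The bound belongs to a one-parameter family that has the original bound as a limit. When $d$ counts actions, the constants of the whole family are optimal among rules that use only $\lambda$, one-step costs, and the current and expected next values of $h$.

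## 1 Introduction

Exact dynamic programming is out of reach when the state space is large. Approximate linear programming (ALP), due to Schweitzer and Seidmann [18], fits a linear combination $h$ of basis functions to the differential cost function $h^*$. Such a fit is useful for control only if a small error leads to a good policy.

De Farias and Van Roy [4] proposed a two-phase ALP, which estimates first the optimal average cost $\lambda^*$ and then $h^*$. Their Theorem 2 states that the greedy policy, with average cost $\lambda_h$ and stationary distribution $\pi_h$, satisfies

$$\lambda_h-\lambda^*\le\|h^*-h\|_{1,\pi_h}\qquad\text{whenever } h\le h^*. \tag{1}$$

An error thus counts only in proportion to how often the policy visits the state where it occurs. However, the output of the algorithm need not satisfy $h\le h^*$. For this reason, [4] ends by leaving open whether the weighted $L_1$ error is the right quantity to minimize.

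Later bounds bring in other quantities. Those of [7, 19] involve mixing times. The smoothed linear program [8] permits overestimates, and charges constraint violations under the state distribution of an optimal policy. The $L_p$ analysis of [15] uses concentrability coefficients. More recently, [14] bounds the loss by a weighted Bellman residual and two mismatch terms, and [11] gives occupation-weighted bounds for rollout policies in stochastic shortest path problems. To our knowledge, no earlier result extends (1) to arbitrary $h$ in the same norm and without such quantities. We make three contributions.

**A counterexample for the greedy policy.** The two-phase ALP can estimate $\lambda^*$ almost exactly, fit $h^*$ almost exactly under the stationary distribution of *every* policy, and still produce a bad greedy policy.

**A policy whose bound holds for every approximation.** We randomize over actions, in inverse proportion to the slacks of their ALP constraints. In a finite irreducible problem, the loss of this policy is at most $d$ times the sum of the errors of the two phases, with the second error measured in the norm of (1). No sign condition, feasibility of $h$, or mixing time is involved. The factor $d$ is at most the number of actions, and at most the number of possible next states, at a state. We also remove the corresponding condition from the discounted-cost bound of [5].

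**Matching lower bounds.** For problems with at most $d$ actions per state, we determine exactly which constants can be attained by a local rule, in the sense of Section 7. Such a rule must randomize, and it must use the estimate of $\lambda^*$. Observing costs and values of $h$ any fixed number of steps ahead cannot bring the factor $d$ below $d-1$.

The form of the randomization is borrowed. Probabilities inversely proportional to costs appear in the Harmonic algorithm for server problems [17], and related rules exploit a known optimal value in bandits [3]. Inverse gap weighting [1, 10] bounds bandit regret by the squared error under the sampling distribution, which gives an $L_2$ bound once an exploration parameter is tuned. Its first-order variant [9] is the rule closest to ours. For large action sets we use barycentric spanners [2], with a reweighting as in [20]. What we add is the application to Bellman slacks, the resulting $L_1$ bound, and its exact constants.

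## 2 Stochastic Control Problems and Randomized Policies

The state space $\mathcal S$ and the action sets $\mathcal A_x$ are finite. Action $a$ in state $x$ costs $g_a(x)$ and leads to state $y$ with probability $P_a(x,y)$. We write $(P_av)(x)=\sum_yP_a(x,y)v(y)$. A *policy* $u$ takes action $a$ in state $x$ with probability $u(a|x)$. Its cost vector and transition matrix are $g_u$ and $P_u$. Except in Theorem 3, we make the same assumption as [4].

**Assumption 1 (Irreducibility).** *The matrix $P_u$ is irreducible for every deterministic policy $u$.*

Randomized policies are then irreducible too. Each policy has a unique stationary distribution $\pi_u$, which is continuous in $u$, and its average cost is $\lambda_u=\pi_u^Tg_u$.

Let $(Th)(x)=\min_a\{g_a(x)+(P_ah)(x)\}$, and call a minimizing action *greedy* for $h$. Let $e$ be the vector of ones. Bellman's equation $Th^*=h^*+\lambda^*e$ has a solution, in which $\lambda^*=\min_u\lambda_u$ and $h^*$ is unique up to an additive constant [16]. Unless stated otherwise, $h^*(0)=0$ for a designated state 0. We fix a deterministic policy $u^*$ that is greedy for $h^*$, and hence optimal.

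For $1\le p<\infty$, let $\|v\|_{p,\nu}=(\sum_x\nu(x)|v(x)|^p)^{1/p}$. We write $v_+=\max(v,0)$ and $v_-=\max(-v,0)$.

## 3 Approximate Linear Programming and Slacks

Let the columns of $\Phi$ be basis functions that vanish at state 0. The first phase of the algorithm of [4] solves

$$\max_{\lambda,r}\ \lambda\qquad\text{s.t.}\quad T\Phi r\ge\Phi r+\lambda e,$$

and has optimal value $\lambda_1$. Given state-relevance weights $c>0$ and a number $\lambda_2$, the second phase finds a solution $r_2$ of

$$\max_r\ c^T\Phi r\qquad\text{s.t.}\quad (T\Phi r)(x)\ge(\Phi r)(x)+\lambda_2,\quad\forall x\ne0.$$

For $\lambda_2\le\lambda^*$, this minimizes an upper bound on $\|h^*-\Phi r\|_{1,c}$ [4].

Our analysis applies to any number $\lambda$ and any function $h$, however they were obtained. Given such a pair, define

$$s(x,a)=g_a(x)+(P_ah)(x)-h(x)-\lambda,\qquad \delta=\lambda^*-\lambda,\qquad f=h^*-h.$$

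We call $s(x,a)$ the *slack*, and we call the pair *feasible* if all slacks are nonnegative. The greedy actions are those of least slack. The functions $f_+$ and $f_-$ measure how much $h$ underestimates and overestimates $h^*$. Let $s_u(x)=\sum_au(a|x)s(x,a)$.

**Lemma 1.** *Every policy satisfies $\lambda_u-\lambda=\pi_u^Ts_u$. Moreover,*

$$s(x,a)\ge\delta+f(x)-(P_af)(x),$$

*with equality for $a=u^*(x)$.*

**Proof:** We have $s_u=g_u+P_uh-h-\lambda e$ and $\pi_u^TP_u=\pi_u^T$, which gives the first claim. The two sides of the inequality differ by $g_a(x)+(P_ah^*)(x)-h^*(x)-\lambda^*$. By Bellman's equation, this is nonnegative and vanishes for $a=u^*(x)$. □

It follows that $\lambda\le\lambda^*$ for every feasible pair, and that a pair is feasible whenever $\delta\ge2\|f\|_\infty$. Hence $0\le\lambda^*-\lambda_1\le2\min_r\|h^*-\Phi r\|_\infty$; see also [19].

A greedy action has no more slack than $u^*(x)$, so Lemma 1 also gives

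$$\lambda_h-\lambda^*\le\pi_h^T(f-P_{u^*}f)\le\|f_+\|_{1,\pi_h}+\pi_h^TP_{u^*}f_-. \tag{2}$$

When $h\le h^*$ this is (1). Otherwise, the last term charges overestimates at the states to which optimal actions lead. The greedy policy may almost never visit those states.

## 4 Performance of the greedy policy: a counterexample

Fix $0<\xi\le1/4$ and let $\delta=2\xi/(1+2\xi)$. Four states form a cycle $0\to1\to2\to3\to0$. In each period the system either advances or stays where it is. Only state 0 offers a choice.

| State and action | Cost | Probability of advancing |
|---|---|---|
| 0, *wait* | $2$ | $\xi^3$ |
| 0, *go* | $3$ | $1$ |
| 1 | $1$ | $\xi$ |
| 2 | $1$ | $1$ |
| 3 | $1+\delta$ | $\xi^2$ |

Assumption 1 holds. Using $\xi(2-2\delta)=\delta$, one checks that Bellman's equation is solved by

$$\lambda^*=1+\delta,\qquad h^*=(0,\ \delta-2,\ -\delta,\ 0),$$

and that *go* is optimal.

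Take the indicator of state 1 as the only basis function. In the first phase, the constraint at state 2 reads $\lambda\le1$, and $(\lambda,r)=(1,0)$ is feasible. Thus $\lambda_1=1$. In the second phase with $\lambda_2=\lambda_1$, the constraints reduce to $r\le0$. Thus $\Phi r_2=0$ for every $c>0$.

Every policy satisfies the balance equations $\xi\pi_u(1)=\pi_u(2)=\xi^2\pi_u(3)$, so $\pi_u(1)\le\xi$ and $\pi_u(2)\le\xi^2$. Therefore

$$\lambda^*-\lambda_1\le2\xi,\qquad \|h^*-\Phi r_2\|_{1,\pi_u}\le2\xi\quad\text{for every policy }u. \tag{3}$$

The greedy policy chooses *wait*, and its stationary distribution is proportional to $(1,\xi^2,\xi^3,\xi)$. As $\xi\to0$, its average cost tends to 2 while $\lambda^*$ tends to 1. No constant multiple of the errors in (3) bounds its loss.

The slacks do reveal the problem. At state 0 even the greedy action has slack 1, whereas for the exact pair $(\lambda^*,h^*)$ some action has slack 0 at every state. The greedy policy uses only differences between slacks, and so discards this information.

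## 5 Inverse-slack policies

The simplest form of our proposal is the *plain inverse-slack policy*. At a state where some slack is nonpositive, it takes a greedy action. Elsewhere it takes action $a$ with probability proportional to $1/s(x,a)$.

The general form allows us to randomize over fewer actions and to give the greedy action extra weight. At a state $x$ where all slacks are positive, a *cover* is a vector $w\ge0$, indexed by $\mathcal A_x$, such that

$$\sum_aw_a\frac{P_a(x,y)}{s(x,a)}\ge\frac{P_b(x,y)}{s(x,b)},\qquad\forall b\in\mathcal A_x,\ y\in\mathcal S. \tag{4}$$

Its *size* is $\sum_aw_a$. The vector of ones is a cover of size $|\mathcal A_x|$. A smallest cover solves a linear program that involves only the actions and successors of $x$.

**Lemma 2.** *If the vectors $P_a(x,\cdot)$, $a\in\mathcal A_x$, span a space of dimension $k$, there is a cover of size $k$.*

**Proof:** We use the spanner argument of [2]. The vectors $v_a=P_a(x,\cdot)/s(x,a)$ span the same space. Choose $a_1,\dots,a_k$ to maximize $|\det(v_{a_1},\dots,v_{a_k})|$, computed in a fixed basis of that space. By Cramer's rule, each $v_b$ is a linear combination of the $v_{a_i}$ with coefficients in $[-1,1]$. These vectors are nonnegative, so $v_b\le\sum_iv_{a_i}$. The indicator of $\{a_1,\dots,a_k\}$ is therefore a cover. □

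Fix $d\ge1$ such that every state with all slacks positive has a cover of size at most $d$. By Lemma 2, the largest number of linearly independent next-state distributions at a state will do, whatever $\lambda$ and $h$ are. Fix also $t\ge0$.

An *inverse-slack policy with parameters $(d,t)$* acts as follows at state $x$. Let $a_0$ be an action of least slack. If $s(x,a_0)\le0$, take $a_0$. Otherwise choose a cover $w$ of size at most $d$, and set

$$u(a|x)=\frac{w_a+t\,\mathbf 1\{a=a_0\}}{Z\,s(x,a)}, \tag{5}$$

where $Z$ makes the probabilities sum to one. The plain policy has $w_a=1$ and $t=0$. We associate with $(d,t)$ the constants

$$\alpha=\frac{d+t}{1+t},\qquad\beta=d+t.$$

The next lemma transfers a bound on the slack of one unknown action to the policy as a whole. It holds for arbitrary real numbers $s(x,a)$.

**Lemma 3.** *Let $u$ be an inverse-slack policy with parameters $(d,t)$. Suppose that $s(x,b)\le\sigma+(P_bv)(x)$ for some action $b$, number $\sigma\ge0$ and function $v\ge0$. Then*

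$$s_u(x)\le\alpha\sigma+\beta\,(P_uv)(x).$$

**Proof:** Let $m=s(x,a_0)$. If $m\le0$, then $s_u(x)=m$ and the claim holds. Suppose that $m>0$. By (5),

$$s_u(x)=\frac{\sum_aw_a+t}{Z}\le\frac{\beta}{Z}.$$

Summing (4) over $y$ with $b=a_0$ gives $\sum_aw_a/s(x,a)\ge1/m$. Hence $Zm\ge1+t$.

For the action $b$ in the hypothesis, (4) and (5) give $P_b(x,y)/s(x,b)\le ZP_u(x,y)$ for all $y$. Dividing the hypothesis by $s(x,b)\ge m$, we obtain

$$1\le\frac\sigma m+Z\,(P_uv)(x).$$

Multiplying by $\beta/Z$ yields

$$s_u(x)\le\frac{\beta\sigma}{Zm}+\beta(P_uv)(x)\le\alpha\sigma+\beta(P_uv)(x).\qquad\square$$

## 6 A performance bound for arbitrary approximations

We can now replace the optimal transition matrix in (2) by that of the policy in use. This gives our main result.

**Theorem 1.** *Let Assumption 1 hold, and let $\lambda$ and $h$ be arbitrary. Every inverse-slack policy $u$ with parameters $(d,t)$ satisfies*

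$$\lambda_u\le\lambda+\alpha\,(\lambda^*-\lambda)_++\alpha\,\|(h^*-h)_+\|_{1,\pi_u}+\beta\,\|(h^*-h)_-\|_{1,\pi_u}. \tag{6}$$

*In particular, if $t=0$ and $\lambda\le\lambda^*$, then*

$$\lambda_u-\lambda^*\le(d-1)(\lambda^*-\lambda)+d\,\|h^*-h\|_{1,\pi_u}. \tag{7}$$

*Both bounds hold for every choice of the additive constant in $h^*$.*

**Proof:** By Lemma 1, for $b=u^*(x)$ we have

$$s(x,b)=\delta+f(x)-(P_bf)(x)\le\delta_++f_+(x)+(P_bf_-)(x).$$

Apply Lemma 3 at each state, with $\sigma=\delta_++f_+(x)$ and $v=f_-$. This gives

$$s_u\le\alpha\delta_+e+\alpha f_++\beta P_uf_-.$$

Multiply by $\pi_u^T$. Since $\pi_u^Ts_u=\lambda_u-\lambda$ and $\pi_u^TP_u=\pi_u^T$, we obtain (6). For $t=0$ we have $\alpha=\beta=d$, which gives (7). The normalization of $h^*$ was not used. □

Theorem 1 contains (1). Indeed, suppose that $h\le h^*$ and $\lambda\le\lambda^*$, so that the last term of (6) is zero. Let $t\to\infty$ with the covers fixed. Then $\alpha\to1$, the policy tends to the greedy policy, and (6) becomes (1).

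For the two-phase ALP, we take $\lambda=\lambda_1$, $h=\Phi r_2$ and $t=0$. Whatever the values of $\lambda_2$ and $c$,

$$\lambda_u-\lambda^*\le(d-1)(\lambda^*-\lambda_1)+d\,\|h^*-\Phi r_2\|_{1,\pi_u}. \tag{8}$$

The first term is what the first phase minimizes. The second is the error targeted by the second phase when $c=\pi_u$. This supplies the justification that was left open in [4].

The proof needs only an upper bound on the slack of one action per state, which follows from $Th^*\le h^*+\lambda^*e$. So (6) remains true when $(\lambda^*,h^*)$ is replaced by the average cost and differential cost function of any policy.

In stronger norms, the dependence on $d$ is milder. One policy serves for all exponents, with no tuning to the size of the error.

**Corollary 1.** *Let $d\ge2$ and $t=d-2$ in Theorem 1. For every $1\le p<\infty$,*

$$\lambda_u-\lambda^*\le|\lambda^*-\lambda|+2\,(1+d^{1/p})\,\|h^*-h\|_{p,\pi_u}.$$

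**Proof:** Here $\alpha=2$ and $\beta=2(d-1)$. Apply (6) with $h^*+ke$ in place of $h^*$. Using $z_+=z+z_-$ and $2\delta_+-\delta=|\delta|$, we get

$$\lambda_u-\lambda^*\le|\delta|+2\pi_u^Tf+2k+2d\,\pi_u^T(f+ke)_-.$$

If $f=0$, take $k=0$. Otherwise let $\theta=d^{1/p}\|f\|_{p,\pi_u}$ and $k=(1-1/p)\theta$. Young's inequality gives $|z|\le k+|z|^p/(p\theta^{p-1})$, so $(z+k)_-\le|z|^p/(p\theta^{p-1})$. Hence

$$k+d\,\pi_u^T(f+ke)_-\le k+\theta/p=\theta.$$

Finally, $\pi_u^Tf\le\|f\|_{p,\pi_u}$. □

For feasible pairs, a variant of the bound is tight in every problem, up to a factor $2d$. It measures the error through its expected one-step change,

$$D=\frac12\sum_{x,a}\pi_u(x)\,u(a|x)\,\big|f(x)-(P_af)(x)\big|.$$

By the triangle inequality and stationarity, $D\le\|f\|_{1,\pi_u}$.

**Theorem 2.** *Let Assumption 1 hold, let each state have at most $d$ actions, and let $(\lambda,h)$ be feasible. The plain inverse-slack policy satisfies*

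$$\max\{\lambda^*-\lambda,\ D\}\le\lambda_u-\lambda\le d\,(\lambda^*-\lambda+D).$$

**Proof:** By stationarity, $f(x)-(P_af)(x)$ has mean zero under $\pi_u(x)u(a|x)$. So $D$ is the mean of its positive part. Feasibility gives $s\ge0$ and $\delta\ge0$, and then Lemma 1 gives $s(x,a)\ge(f(x)-(P_af)(x))_+$. Averaging yields $\lambda_u-\lambda\ge D$. Since $\lambda_u\ge\lambda^*$, the lower bound follows.

At a state where all slacks are positive, $u(a|x)s(x,a)$ does not depend on $a$. With $b=u^*(x)$, we therefore have

$$s_u(x)=|\mathcal A_x|\,u(b|x)\,s(x,b)\le d\,\delta+d\sum_au(a|x)\big(f(x)-(P_af)(x)\big)_+.$$

At the other states $s_u(x)=0$, so the same upper bound holds. Averaging under $\pi_u$ completes the proof. □

We turn to discounted costs, with discount factor $\gamma\in(0,1)$. Let $J_u$ be the cost-to-go function of $u$, and let $J^*$ be the optimal one. For an initial distribution $\nu$, let $\mu_u^T=(1-\gamma)\nu^T(I-\gamma P_u)^{-1}$. Given any function $J$, define slacks by

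$$s(x,a)=g_a(x)+\gamma(P_aJ)(x)-J(x).$$

The bound of [5] states that the greedy policy loses at most $\|J^*-J\|_{1,\mu_u}/(1-\gamma)$ when all these slacks are nonnegative. The next result has no such hypothesis. It therefore applies to linear programs with sampled or relaxed constraints [6, 12], whose solutions need not be feasible.

**Theorem 3.** *In any finite discounted problem and for any $J$, every inverse-slack policy $u$ with parameters $(d,t)$ satisfies*

$$\|J_u-J^*\|_{1,\nu}\le\frac{\alpha\|(J^*-J)_+\|_{1,\mu_u}+\beta\|(J^*-J)_-\|_{1,\mu_u}}{1-\gamma}.$$

*For $t=0$, the right side is $d\,\|J^*-J\|_{1,\mu_u}/(1-\gamma)$.*

**Proof:** Let $f=J^*-J$. An optimal action $b$ has slack $f(x)-\gamma(P_bf)(x)$. Lemma 3, with $\sigma=f_+(x)$ and $v=\gamma f_-$, gives $s_u\le\alpha f_++\beta\gamma P_uf_-$.

We also have $s_u=(I-\gamma P_u)(J_u-J)$ and $\gamma\mu_u^TP_u=\mu_u^T-(1-\gamma)\nu^T$. Consequently,

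$$
\begin{aligned}
(1-\gamma)\,\nu^T(J_u-J^*)&=\mu_u^Ts_u-(1-\gamma)\,\nu^Tf\\
&\le\alpha\,\mu_u^Tf_++\beta\,\mu_u^Tf_--(1-\gamma)\,\nu^T(f+\beta f_-).
\end{aligned}
$$

Since $\beta\ge1$, we have $f+\beta f_-\ge0$. Since $J_u\ge J^*$, the claim follows. □

**Example 1.** *In the problem of Section 4, the slacks at state 0 are 1 and 2. The plain inverse-slack policy chooses "go" with probability $1/3$. By (3) and (8), its loss is at most $6\xi$, whereas the loss of the greedy policy tends to 1.*

*In the controlled queue of [4], the next-state distribution is an affine function of the service rate. By Lemma 2, (8) holds with $d=2$ for every buffer size and any finite set of positive service rates.*

## 7 Optimality of the constants

A *local rule* chooses a distribution over the actions at state $x$ as a function of $\lambda$, $h(x)$, and the list of pairs $(g_a(x),(P_ah)(x))$. The function is arbitrary, but it is the same for all states and problems. Greedy and Boltzmann policies come from local rules. So does (5) with $w_a=1$, for every $t$.

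Fix an integer $d\ge2$. We say that a rule *attains* nonnegative constants $(\alpha_0,\alpha_1,\beta_1)$ if its policy satisfies

$$\lambda_u\le\lambda+\alpha_0\,\delta+\alpha_1\|f_+\|_{1,\pi_u}+\beta_1\|f_-\|_{1,\pi_u} \tag{9}$$

in every problem with at most $d$ actions per state that satisfies Assumption 1, for every choice of state 0 and every feasible pair with $h(0)=0$. We require (9) only for feasible pairs, which makes the lower bounds stronger.

**Theorem 4.** *Some local rule attains $(\alpha_0,\alpha_1,\beta_1)$ if and only if*

$$\beta_1\ge d\qquad\text{and}\qquad\min\{\alpha_0,\alpha_1\}\ge\frac{\beta_1}{\beta_1-d+1}.$$

**Proof:** Sufficiency is Theorem 1 with $w_a=1$ and $t=\beta_1-d$.

For necessity, we use $\lambda=0$, $h=0$ and nonnegative costs. The pair is then feasible, $f=h^*$, and the rule sees only the vector of costs at the current state.

Consider first a single state with costs $(0,1)$. The right side of (9) is zero. So whenever the rule sees these costs, it takes the first action.

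Next fix $M>1$ and let $g=(1,M,\dots,M)\in\Re^d$. Let $q$ be the distribution that the rule chooses for these costs, and let $G=\sum_aq_ag_a\ge1$. A single state with costs $g$ has $\lambda^*=1$ and $f=0$, so (9) gives

$$G\le\alpha_0. \tag{10}$$

Now fix an action $b$ and a number $\delta\in(0,1/2)$, and consider three states $x,y,z$.

- At $x$ the costs are $g$. Action $b$ leads to $y$, and the other actions stay at $x$.
- At $y$ the costs are $(0,1)$. The first action leads to $x$, and the second to $z$.
- At $z$ there is one action, of cost 0. It leads to $x$ with probability $\delta/(g_b+1-2\delta)$, and otherwise stays at $z$.

Bellman's equation holds with

$$\lambda^*=\delta,\qquad h^*(x)-h^*(y)=g_b-\delta,\qquad h^*(y)-h^*(z)=1-\delta.$$

The actions along the cycle $x\to y\to z\to x$ attain the minimum, and all others are strictly worse. Modify each of those others so that, with probability $\xi$, it leads to a uniformly chosen state. For small $\xi>0$, the solution of Bellman's equation is unchanged. Every policy now follows each edge of the cycle with positive probability, so Assumption 1 holds.

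The decisions of the rule do not depend on $\xi$ or $\delta$. At $\xi=0$, its chain can reach $x$ from every state, and has the unique stationary distribution $(1,q_b,0)/(1+q_b)$. As $\xi\to0$, therefore, $\pi_u$ converges to this distribution and $\lambda_u\to G/(1+q_b)$.

Designate $x$ as state 0, so that $f\le0$. Letting $\xi\to0$ and then $\delta\to0$ in (9) gives

$$G\le\beta_1\,q_b\,g_b\qquad\text{for every }b. \tag{11}$$

Alternatively, take $b=1$ and designate $y$ as state 0. Then $f(x)=1-\delta$ and $f(y)=0$, and the same limits give

$$G\le\alpha_1. \tag{12}$$

Summing (11) over $b$ yields $dG\le\beta_1G$, so $\beta_1\ge d$. Let $\bar\alpha=\min\{\alpha_0,\alpha_1\}$. By (10)–(12),

$$q_1=G-M\sum_{b\ge2}q_b\le G\Big(1-\frac{d-1}{\beta_1}\Big)\le\bar\alpha\Big(1-\frac{d-1}{\beta_1}\Big).$$

On the other hand, $q_1=1-\sum_{b\ge2}q_b\ge1-G/M\ge1-\bar\alpha/M$. Letting $M\to\infty$ completes the proof. □

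Inequality (11) forces $q_b>0$ for every $b$. Hence no deterministic local rule attains finite constants. Neither does a local rule that ignores $\lambda$, because a single state with costs $g$ and $\lambda=1$ would force $q_1=1$. The estimate from the first phase is thus needed by the policy itself.

One might hope to avoid the factor $d$ by looking further ahead. A rule has *lookahead* $\ell\ge1$ if its decision at $x$ depends only on $\lambda$ and on the following information: for each way of choosing actions starting from $x$, the joint law of the values of $h$ and the cost vectors met at times $0,\dots,\ell$.

**Theorem 5.** *If a rule with finite lookahead attains $(\alpha_0,\alpha_1,\beta_1)$, then $\beta_1\ge d-1$.*

**Proof:** We use a version of the familiar combination lock. Take $\lambda=0$, $h=0$, and $\delta,\xi\in(0,1/2)$. The states are $0,\dots,n$, with $n>\ell$.

Each state $i<n$ has $d$ actions of cost 1. Action $b$ leads to $i+1$. Any other action leads to $i+1$ with probability $\xi$, and to 0 otherwise. State $n$ has cost 0, leads to 0 with probability $\delta/(n(1-\delta))$, and otherwise stays at $n$. Assumption 1 holds, and Bellman's equation is solved by $\lambda^*=\delta$ and $h^*(i)=-i(1-\delta)$.

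From any state $i<n-\ell$, the rule sees only zero values of $h$ and unit costs. It therefore uses one distribution $q$ at all these states, and $q$ does not depend on $b$, $n$, $\delta$ or $\xi$. Choose $b$ with $q_b\le1/d$. The probability of advancing from such a state is

$$\rho=q_b+\xi(1-q_b)\le1/d+\xi<1.$$

In one excursion from state 0, the expected number of visits to a state $i\le n-\ell$ is $\rho^i$. The expected time spent in all later states is at most $\rho^{n-\ell}(\ell+n/\delta)$, and $|f|\le n$ there. As $n\to\infty$, it follows that

$$\lambda_u\to1,\qquad\|f\|_{1,\pi_u}\to\frac{(1-\delta)\rho}{1-\rho}.$$

Since $f\le0$, (9) gives $1\le\alpha_0\delta+\beta_1\rho/(1-\rho)$. Letting $\delta,\xi\to0$ yields $1\le\beta_1/(d-1)$. □

In the same limit, $\|f\|_{p,\pi_u}^p$ is at most $\sum_{i\ge1}i^pd^{-i}\le d^{-1}\sum_{i\ge1}i^p2^{1-i}$. So for each fixed $p$, the order $d^{1/p}$ in Corollary 1 is also optimal among rules with finite lookahead.

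## 8 Conclusions

We have shown that, in finite irreducible problems, the condition $h\le h^*$ can be removed from the performance bound of [4] without changing its norm. The price is a randomized policy, a term for the error in the estimate of $\lambda^*$, and a factor $d$. For local rules on problems with at most $d$ actions per state, all three are unavoidable and our constants are exact. With an inverse-slack policy, the errors of the two phases of the ALP together bound the loss.

Two questions remain. As in (1), the weights in our bounds are the stationary distribution of the resulting policy, and we have not addressed how to match the state-relevance weights to it; see [13, 14] for work on weight selection. It is also open whether lookahead can close the gap between the constants $d$ and $d-1$ of Theorems 4 and 5.

## References

[1] N. Abe and P.M. Long. Associative reinforcement learning using linear probabilistic concepts. In *International Conference on Machine Learning*, 1999.

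[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

[3] S. Bubeck, V. Perchet, and P. Rigollet. Bounded regret in stochastic multi-armed bandits. In *Conference on Learning Theory*, 2013.

[4] D.P. de Farias and B. Van Roy. Approximate linear programming for average-cost dynamic programming. In *Advances in Neural Information Processing Systems 15*, 2003.

[5] D.P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 51(6):850–865, 2003.

[6] D.P. de Farias and B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research*, 29(3):462–478, 2004.

[7] D.P. de Farias and B. Van Roy. A cost-shaping linear program for average-cost approximate dynamic programming with performance guarantees. *Mathematics of Operations Research*, 31(3):597–620, 2006.

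[8] V.V. Desai, V.F. Farias, and C.C. Moallemi. Approximate dynamic programming via a smoothed linear program. *Operations Research*, 60(3), 2012.

[9] D.J. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. In *Advances in Neural Information Processing Systems 34*, 2021.

[10] D.J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *International Conference on Machine Learning*, 2020.

[11] A. Hansson and B. Wahlberg. Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems. arXiv:2605.22965, 2026.

[12] C. Lakshminarayanan, S. Bhatnagar, and C. Szepesvári. A linearly relaxed approximate linear program for Markov decision processes. *IEEE Transactions on Automatic Control*, 63(4), 2018.

[13] Y. Le Tallec and T. Weber. How to choose the state relevance weight of the approximate linear program? Manuscript, 2004.

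[14] S. Li, A.A. Cire, A. Diamant, and V. Sarhangian. Dual-based weight selection for approximate linear programming. arXiv:2608.24629, 2026.

[15] R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 46(2), 2007.

[16] M.L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[17] P. Raghavan and M. Snir. Memory versus randomization in on-line algorithms. *IBM Journal of Research and Development*, 38(6), 1994.

[18] P. Schweitzer and A. Seidmann. Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications*, 110:568–582, 1985.

[19] M.H. Veatch. Approximate linear programming for average cost MDPs. *Mathematics of Operations Research*, 38(3):535–544, 2013.

[20] Y. Zhu, D.J. Foster, J. Langford, and P. Mineiro. Contextual bandits with large action spaces: Made practical. In *International Conference on Machine Learning*, 2022.
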